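\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\trdeg}{\operatorname{trdeg}}

\title{\bf The Variety of the Observable Canonical Form\\
under an Arbitrary Choice of Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The state variety of a rational system in observable canonical form covers
an affine space with a finite number of sheets, and this number depends on
the output. Lower bounds are proven which hold for all rational sensors,
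static or dynamic. For a polynomial drift of degree $d\ge2$ in $n\ge2$
variables whose leading part satisfies an explicit nonresonance condition,
there are at least $(d-1)^{n-1}$ sheets. For $d\ge3$ such a drift is
therefore not a rational image of an explicit scalar rational differential
equation of any order. For almost every drift, the least number of sheets is
$\prod_{k=1}^{n-1}(1+k(d-1))$, the value for a coordinate output, up to an
additive constant which depends only on $n$.
\end{abstract}

\section{INTRODUCTION}

This paper investigates how far the observable canonical form of
N\v{e}mcov\'{a} and van Schuppen \cite{NS} can be simplified by choosing what
to measure.

That form is a chain of integrators whose state is confined to a variety.
In system identification the variety has to be estimated together with the
dynamics, so one would like it to be an affine space. It is an affine space
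when a certain integer, the \emph{sheet number} $\delta$, equals one. This
integer is the degree, in the highest derivative, of the minimal differential
equation of the unforced output.

Let the drift $f$ be a polynomial vector field of degree $d\ge2$ in $n\ge2$
variables. A sensor may be any rational function of the state, and it may
also have any number of states of its own. Put
\[
  B=B(n,d)=\prod_{k=1}^{n-1}\bigl(1+k(d-1)\bigr).
\]
Three results are obtained.
\begin{enumerate}
\item If $f$ is nonresonant (Definition \ref{def:nonres}), then every sensor
has $\delta\ge(d-1)^{n-1}$ (Theorem \ref{th:lower}). Nonresonance concerns
only the terms of degree $d$ and holds for almost every $f$. For $n=2$ the
bound is attained over $\C$.
\item For almost every $f$, a static sensor with $\delta=1$ exists if and
only if $n=d=2$ (Corollary \ref{cor:static}).
\item For almost every $f$, every sensor has $\delta\ge B-\kappa_n$, where
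$\kappa_n$ depends only on $n$, while the output $x_1$ has $\delta=B$. If
moreover $d$ is large in terms of $n$, then every optimal static sensor is a
quotient of two affine functions (Theorem \ref{th:sharp}). The constant
$\kappa_n$ is not made explicit.
\end{enumerate}

Section \ref{sec:problem} states the problem and reviews related work.
Sensors and nonresonance are defined in Section \ref{sec:sensors}. The first
two results are proven in Section \ref{sec:lower} and the third in Section
\ref{sec:sharp}.

\section{PROBLEM FORMULATION}\label{sec:problem}

Consider a rational system $dx/dt=f(x)+g(x)u$, $y=h(x)$. The observable
canonical form \cite[Def.~IV.5]{NS} has coordinates $\xi_1,\dots,\xi_k$ on a
variety, with
\[
  y=\xi_1,\qquad d\xi_i/dt=\xi_{i+1}+g_i(\xi)u,\qquad i<k .
\]
If the system is birationally equivalent to one of this form, then
necessarily $\xi_i=L_f^{i-1}h$. The variety thus depends only on the drift
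and on the output map. The input vector field plays no further role, and the
lower bounds below hold whatever it is.

Two kinds of canonical form are distinguished in \cite{NS}: structured
equations on an arbitrary variety, and arbitrary equations on a structured
variety such as $\R^n$. The equations are structured and the state set is
$\R^n$ exactly when $h,\dots,L_f^{n-1}h$ generate all rational functions of
the state. It is shown in \cite[Example~IV.10]{NS} that this can fail. The
system
\[
  dx_1/dt=x_1-x_2^2+x_2,\qquad dx_2/dt=x_2,\qquad y=x_1,
\]
has observability index three, and its variety has two sheets. However, if
one measures $y=x_1+x_2^2$ instead, then $\dot y=y+x_2$ and
$\ddot y=2\dot y-y$. The variety has disappeared. One may therefore ask
whether it is always a consequence of a poor choice of sensor.

For linear differential equations over $\C(t)$, the cyclic vector theorem
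turns every system into one explicit scalar equation \cite{Katz}. For a
nonzero rational vector field, the primitive element theorem of Pogudin
\cite{Pogudin} provides a rationally observable output, but the resulting
scalar equation is implicit. Transformations of particular nonlinear systems
to explicit scalar equations have been studied under the name of jerk forms
\cite{ELH}. The opposite passage, from a given implicit equation to a system
on an affine space, is treated in \cite{PP,FPS}.

The closest quantitative results are those of Mukhina and Pogudin. They bound
from above the Newton polytope of the equation of a prescribed coordinate
output \cite{MP1} or polynomial output \cite{MP2}, and they prove generic
sharpness for a coordinate output. The number $B$ comes from their work. In
the present paper the sensor is chosen after the drift is known, with no
bound on its degree or on its number of states.

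The closest qualitative result is the theorem of Jaoui \cite{Jaoui} that a
very general polynomial vector field with $n,d\ge2$ is strongly minimal. It
implies that no nonconstant output lowers the \emph{order} of the equation.
The question here concerns the \emph{degree}. It is a differential analogue
of the degree of irrationality of a variety \cite{BDELU}. No nontrivial lower
bound valid for all rational outputs of a general polynomial system seems to
have been known.

\begin{problem}
For a polynomial drift, estimate the least sheet number of the observable
canonical form over all rational sensors. Decide in particular whether it can
be equal to one.
\end{problem}

\section{SENSORS AND NONRESONANCE}\label{sec:sensors}

Throughout, $n\ge2$ and $d\ge2$. Denote by $V_d$ the vector space of
polynomial vector fields of degree at most $d$ on $\C^n$, and by $f_\infty$
the homogeneous part of degree $d$ of $f\in V_d$. A property holds for
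\emph{general} $f$ if it holds outside a proper algebraic subset of $V_d$. It
holds for \emph{very general} $f$ if it holds outside a countable union of
such subsets. In both cases it holds for Lebesgue almost every real $f$. Put
$K=\C(x_1,\dots,x_n)$ and $L_f=\sum_i f_i\,\partial/\partial x_i$.

\begin{definition}
A \emph{sensor} for $f$ consists of a finitely generated field
$Q\supseteq K$, a derivation $L$ of $Q$ which extends $L_f$, and an element
$h\in Q$, subject to the following condition. With
\[
  N=n+e=\trdeg(Q/\C),\qquad y_j=L^jh,\qquad F_k=\C(y_0,\dots,y_{k-1}),
\]
the elements $y_0,\dots,y_{N-1}$ are algebraically independent over $\C$. The
\emph{sheet number} of the sensor is
\[
  \delta=[Q:F_N].
\]
The sensor is \emph{static} if $Q=K$, and \emph{rationally observable} if
$Q=\C(y_0,y_1,\dots)$.
\end{definition}

Thus a sensor is a rational system on a variety of dimension $N$, with a
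dominant rational map onto the plant, whose output generically determines its
state up to finitely many possibilities. This includes such systems of the
form $\dot x=f(x)$, $\dot\eta=\psi(x,\eta)$, $y=h(x,\eta)$. A real sensor is
regarded as a complex one by extension of scalars. This does not change
$\delta$, so all lower bounds apply to real systems.

If $F\subseteq Q$ is an $L$-stable subfield and $y_k$ is algebraic over
$F(y_0,\dots,y_{k-1})$, then $F(y_0,\dots,y_k)$ is $L$-stable, as one sees by
differentiating the minimal equation of $y_k$. This has two consequences.

First take $F=\C$. Rational observability then implies the independence
condition of the definition, and it implies $Q=F_N(y_N)$. The canonical form
lives on an irreducible hypersurface $P(y_0,\dots,y_N)=0$, and
$\delta=\deg_{y_N}P$. A sensor has $\delta=1$ exactly when it is birationally
an explicit rational equation $y^{(N)}=\rho(y,\dots,y^{(N-1)})$.

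Next take $F=K$. For every sensor, $y_0,\dots,y_{e-1}$ is then a
transcendence basis of $Q$ over $K$. Hence there is an irreducible polynomial
$G$, unique up to a scalar, with
\begin{equation}\label{eq:G}
  G(x,y_0,\dots,y_e)=0 .
\end{equation}
It involves both $x$ and $y_e$.

\begin{definition}
The \emph{state degree} $m\ge1$ of a sensor is the total degree of $G$ in
$x$. For a static sensor $h=a/b$ in lowest terms, $G=a-y_0b$ and
$m=\max(\deg a,\deg b)$.
\end{definition}

\begin{definition}\label{def:nonres}
A point $[p]\in\PP^{n-1}$ is \emph{characteristic} if $f_\infty(p)\in\C p$.
The vector field $f$ is \emph{nonresonant} if, at every characteristic point,
the $n$ eigenvalues of the Jacobian matrix $Df_\infty(p)$, listed with
multiplicity, are linearly independent over $\mathbb{Q}$.
\end{definition}

Conditions on these eigenvalues are classical obstructions to first
integrals, in the form of Kovalevskaya exponents \cite{Yoshida}. Some
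condition is needed here as well, since a chain of integrators closed by a
polynomial of degree $d$ has a sensor with $\delta=1$.

\begin{proposition}\label{prop:generic}
A very general $f\in V_d$ is nonresonant.
\end{proposition}

\begin{proof}
The pairs $(f,[p])$ with $[p]$ characteristic form a vector bundle of rank
$\dim V_d-(n-1)$ over $\PP^{n-1}$. Its total space is irreducible of
dimension $\dim V_d$. For $0\ne q\in\mathbb{Z}^n$, the pairs for which
$\sum q_i\mu_i=0$ for some ordering $\mu_1,\dots,\mu_n$ of the eigenvalues
form a closed subset. This subset is proper, because
$f_i=\alpha_ix_ix_n^{d-1}$ has the arbitrary eigenvalues
$\alpha_1,\dots,\alpha_{n-1},d\alpha_n$ at $p=(0,\dots,0,1)$. Its image in
$V_d$ is therefore not dense.
\end{proof}

\begin{example}\label{ex:cubic}
Let $n=2$, $d=3$, and
\[
  f_\infty=(x_1^3-x_2^3,\ x_1^3+x_1^2x_2),
\]
with arbitrary terms of lower degree. The characteristic points are
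$p=(1,\zeta)$ with $\zeta^4=-1$. The eigenvalues there are $3-3\zeta^3$ and
$1+3\zeta^3$. Since $\zeta^3$ is irrational, $f$ is nonresonant.
\end{example}

The following notation describes $f$ at infinity. Let $x_i=X_i/X_0$, let
$\hat f_i$ be the homogenization of $f_i$ of degree $d$, and put
$W=\sum_{i=1}^n\hat f_i\,\partial/\partial X_i$. Identify $\PP^{n-1}$ with the
hyperplane $X_0=0$ of $\PP^n$. On the chart $X_n\ne0$ put
\[
  z_i=X_i/X_n,\qquad R=\C[z_0,\dots,z_{n-1}],\qquad
  \phi_i=\hat f_i/X_n^d\in R .
\]
Then
\begin{equation}\label{eq:w}
  w:=z_0^{d-1}L_f
   =-\phi_nz_0\frac{\partial}{\partial z_0}
    +\sum_{i=1}^{n-1}(\phi_i-z_i\phi_n)\frac{\partial}{\partial z_i}.
\end{equation}
If a form $\hat a$ of degree $s$ dehomogenizes to $a\in R$, then $W\hat a$
dehomogenizes to $wa+s\phi_na$. Hence the ideal
$(\hat a,W\hat a,\dots,W^j\hat a)$ dehomogenizes to $(a,wa,\dots,w^ja)$.

\section{THE LOWER BOUND}\label{sec:lower}

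The proof shows that each successive derivative of the output has poles at
infinity which multiply a degree by at least $d-1$. A cancellation of these
poles would produce a first integral at infinity, and nonresonance excludes
this. The study of invariant subvarieties through nonresonant singular points
is a known method, see \cite{CP,Jaoui}.

The first proposition is a standard instance of the vanishing argument of
Bott \cite{Bott}. Its proof is included for completeness.

\begin{proposition}\label{prop:bott}
Let $J\subseteq\C[x_1,\dots,x_n]$ be a homogeneous ideal which is stable under
$L_{f_\infty}$. If the zero set of $J$ in $\PP^{n-1}$ is nonempty, then it
contains a characteristic point.
\end{proposition}

\begin{proof}
The zero set of $J$ in $\C^n\setminus\{0\}$ is invariant under the local flow
of $f_\infty$. In the projective zero set choose a minimal nonempty algebraic
subset $Y$ whose punctured cone $\hat Y$ is invariant. The singular locus and
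the connected components of $\hat Y$ are invariant, so $Y$ is smooth and
connected. Let $\pi:\hat Y\to Y$ be the projection and let $s=\dim Y$.

Suppose that $Y$ has no characteristic point. Then $x$ and $f_\infty(x)$ are
independent tangent vectors at every $x\in\hat Y$, so $s\ge1$. Let $x^\perp$
be the component of $x$ orthogonal to $f_\infty(x)$ for the standard Hermitian
product. Define $(1,0)$-forms on $\hat Y$ by
\[
  \theta(v)=\frac{\langle v,x^\perp\rangle}{|x^\perp|^2},\qquad
  \theta_0(v)=\frac{\langle v,x\rangle}{|x|^2}.
\]
Both are invariant under scaling and take the value one on the vector $x$.
Thus $\theta-\theta_0=\pi^*\eta$ for a smooth $(1,0)$-form $\eta$ on $Y$.
Consequently $\bar\partial\theta=\pi^*(\omega+\bar\partial\eta)$, where
$\omega$ is a nonzero constant multiple of the Fubini--Study form.

Since $f_\infty$ is holomorphic and $\theta(f_\infty)=0$, the contraction of
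$\bar\partial\theta$ with $f_\infty$ vanishes. So $\omega+\bar\partial\eta$ is
degenerate at every point. The theorem of Stokes gives the contradiction
$0=\int_Y(\omega+\bar\partial\eta)^s=\int_Y\omega^s\ne0$.
\end{proof}

\begin{proposition}\label{prop:constants}
Let $f$ be nonresonant. Let $\nu$ be a valuation of $K$, trivial on $\C$, such
that
\[
  \nu\ge0\ \text{on }R,\qquad \nu(z_0)>0,\qquad
  \nu(wg)\ge\nu(g)\ \text{for all }g\in K .
\]
Then the derivation induced by $w$ on the residue field $K_\nu$ has $\C$ as
its field of constants.
\end{proposition}

\begin{proof}
(1) \emph{Stable ideals at a characteristic point.}
Use temporarily linear coordinates in which the point is $p=(0,\dots,0,1)$,
and write $f_\infty(p)=\lambda p$. By the Euler identity the eigenvalues of
$Df_\infty(p)$ have the form $d\lambda,\mu_1,\dots,\mu_{n-1}$. By
\eqref{eq:w}, the field $w$ vanishes at $z=0$, with eigenvalues
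\[
  -\lambda,\ \mu_1-\lambda,\ \dots,\ \mu_{n-1}-\lambda .
\]
These are linearly independent over $\mathbb{Q}$. In particular the zero is
isolated, so there are finitely many characteristic points.

By the formal linearization theorem of Poincar\'{e} \cite[Ch.~5]{Arnold}, $w$
is linear and diagonal in suitable formal coordinates. The monomials in these
coordinates are eigenvectors of $w$ with distinct eigenvalues. Hence a
$w$-stable ideal of the completed local ring contains every monomial which
occurs in one of its elements. Indeed, this holds modulo each power of the
maximal ideal by linear algebra, and ideals of the completed ring are closed.

(2) \emph{A pencil of stable ideals.}
Let $g\in K$ satisfy $\nu(g)=0$ and $\nu(wg)>0$. It has to be shown that its
residue $\bar g$ lies in $\C$. Write $g=\hat a/\hat b$ with forms of equal
degree. For $c\in\C$ define the homogeneous ideals
\[
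  I=(W^j\hat a,\,W^j\hat b:\ j\ge0),\qquad
  I_c=(W^j(\hat a-c\hat b):\ j\ge0),\qquad J_c=(I_c:I).
\]
All three are $W$-stable, the last one by the Leibniz rule.

For $c$ outside a countable set, at each characteristic point every monomial
which occurs in the local expansion of $\hat a$ or of $\hat b$ also occurs in
that of $\hat a-c\hat b$. By (1), the ideals $I$ and $I_c$ then agree in the
completed local ring, hence in the local ring, at each characteristic point.
So the zero set of $J_c$ contains no characteristic point. Proposition
\ref{prop:bott}, applied to $J_c$ modulo $X_0$, shows that this zero set does
not meet $X_0=0$.

Return to the original chart, and let $a,b\in R$ be the dehomogenizations.
For each such $c$ there is then a finite identity
\begin{equation}\label{eq:identity}
  r\,b=\sum_j r_j\,w^j(a-cb),\qquad r\in1+z_0R,\quad r_j\in R .
\end{equation}

(3) \emph{Reduction.}
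One has $a-cb=(g-c)b$. Moreover $\nu(w^ig)>0$ for $i\ge1$ and
$\nu(w^jb/b)\ge0$ for $j\ge0$. Divide \eqref{eq:identity} by $b$, apply the
Leibniz rule, and take residues. This gives
\[
  1=(\bar g-c)\sum_j\bar r_j\,\overline{w^jb/b}.
\]
Thus $(\bar g-c)^{-1}$ lies, for uncountably many $c$, in the space
$\sum_j\bar R\cdot\overline{w^jb/b}$, which has countable dimension over $\C$.
If $\bar g\notin\C$, then $\bar g$ is transcendental and these elements are
linearly independent. Hence $\bar g\in\C$.
\end{proof}

For the next proposition let $Q$, $L$, $h$ be as in the definition of a
sensor, but replace the independence condition by the assumption that
$y_0,\dots,y_{e-1}$ is a transcendence basis of $Q$ over $K$. Whenever
$k\ge e$ and $y_0,\dots,y_{k-1}$ are algebraically independent over $\C$, let
$Z_k\subseteq\PP^n$ be the projective variety over $F_k$ with generic point
$x$. Its dimension is $N-k$. Put
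\[
  D_k=[Q:F_k(x)]\cdot\deg Z_k .
\]

\begin{proposition}\label{prop:step}
Let $f$ be nonresonant and $e<k<N$. If $y_0,\dots,y_{k-1}$ are algebraically
independent over $\C$, then so are $y_0,\dots,y_k$, and
\[
  D_{k+1}\ge(d-1)D_k .
\]
\end{proposition}

\begin{proof}
Put $r=N-k-1$, so that $0\le r\le n-2$. The intersection of $Z_k$ with $X_0=0$
has dimension $r$. After a general linear change of coordinates over $\C$, the
variety $Z_k$ therefore does not meet
\[
  X_0=X_1=\dots=X_r=X_n=0 .
\]
Projection from this subspace is a finite map $Z_k\to\PP^{r+1}$ of degree
$\deg Z_k$. Put $E=F_k(z_1,\dots,z_r)$. It follows that $Q$ is a function field
of one variable over $E$, that $[Q:E(z_0)]=D_k$, and that all $z_i$ are
integral over $E[z_0]$.

Let $\nu$ be a place of $Q/E$ with $\nu(z_0)>0$. Then $\nu\ge0$ on $R$. It is
claimed that
\begin{equation}\label{eq:pole}
  \nu(y_k)\le-(d-1)\nu(z_0).
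\end{equation}
Suppose not, and extend $w$ to $Q$ as $z_0^{d-1}L$. Since
$wy_j=z_0^{d-1}y_{j+1}$ and $y_0,\dots,y_{k-1}\in E$, one obtains
\begin{equation}\label{eq:small}
  \nu(wy_j)>0,\qquad 0\le j<k .
\end{equation}
In terms of the transcendence basis $y_0,\dots,y_{k-1},z_0,\dots,z_r$ of $Q$
over $\C$,
\[
  w=\sum_{j<k}(wy_j)\frac{\partial}{\partial y_j}
    +\sum_{i=1}^r(wz_i)\frac{\partial}{\partial z_i}
    -\phi_n\,z_0\frac{\partial}{\partial z_0}.
\]
Embed $Q$ into the Puiseux series in $z_0$ over an algebraic closure of $E$, in
such a way that $\nu$ is a positive multiple of the order of a series. The
derivations $\partial/\partial y_j$ and $\partial/\partial z_i$, $i\ge1$, act
on the coefficients. Neither these nor $z_0\,\partial/\partial z_0$ lower the
order. The factors $wy_j$, $wz_i$, and $\phi_n$ have nonnegative valuation.
Hence $\nu(wg)\ge\nu(g)$ for all $g\in Q$.

So $w$ induces a derivation of the residue field $Q_\nu$ and of its subfield
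$K_\nu$. By Proposition \ref{prop:constants}, the constants of $K_\nu$ are
$\C$. By \eqref{eq:small}, the residues of $y_0,\dots,y_{k-1}$ are constants of
$Q_\nu$. They are algebraically independent over $\C$, because $\nu$ is trivial
on $E$. A differential field is linearly disjoint, over its own constants, from
the constants of any extension \cite[Ch.~II, \S1]{Kolchin}. These residues are
therefore algebraically independent over $K_\nu$. This gives
\[
  k\le\trdeg(Q_\nu/K_\nu)\le\trdeg(Q/K)=e,
\]
a contradiction. The claim \eqref{eq:pole} is proven.

The polar divisor of $y_k$ on $Q/E$ is thus at least $d-1$ times the zero
divisor of $z_0$. Hence $y_k$ is transcendental over $E$ and
$[Q:E(y_k)]\ge(d-1)D_k$. Finally $E(y_k)=F_{k+1}(z_1,\dots,z_r)$, and the
generically finite linear projection $(z_1,\dots,z_r)$ of $Z_{k+1}$ has degree
at most $\deg Z_{k+1}$. Therefore $[Q:E(y_k)]\le D_{k+1}$.
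\end{proof}

\begin{theorem}\label{th:lower}
Let $n,d\ge2$ and let $f\in V_d$ be nonresonant.
\begin{itemize}
\item[(a)] Every nonconstant $h\in K$ is a static sensor.
\item[(b)] Every sensor of state degree $m$ satisfies
$\delta\ge m(d-1)^{n-1}$.
\item[(c)] If $d\ge3$, there is no dominant rational map which takes the vector
field of a rational equation $y^{(N)}=\rho(y,\dots,y^{(N-1)})$, of any order
$N$, to $f$.
\item[(d)] If $n=2$, the least sheet number is $d-1$. It is attained by a linear
output, which can be taken real if $f$ is real and $d$ is even.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Apply Proposition \ref{prop:step} with $e=0$ and $k=1,\dots,n-1$.

(b) The variety $Z_{e+1}$ is the hypersurface \eqref{eq:G}, so $D_{e+1}\ge m$.
Also $D_N=\delta$. Apply Proposition \ref{prop:step} for the $n-1$ values
$k=e+1,\dots,N-1$.

(c) Such a map defines a sensor with $\delta=1$, contrary to (b).

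(d) The characteristic points are the zeros of the binary form
$x_1f_{\infty,2}-x_2f_{\infty,1}$ of degree $d+1$. One of them is real if $f$ is
real and $d$ is even. Choose linear coordinates in which $(0,1)$ is
characteristic. Then $f_1$ has degree at most $d-1$ in $x_2$. By (a), $h=x_1$ is
a sensor, and its sheet number is $[K:\C(x_1,f_1)]\le d-1$. Equality follows
from (b).
\end{proof}

In particular, no sensor removes the variety from the canonical form of the
planar systems of Example \ref{ex:cubic}.

\begin{corollary}\label{cor:static}
Let $n,d\ge2$. A very general $f\in V_d$ has a static sensor with $\delta=1$ if
and only if $n=d=2$. The same holds for almost every real $f$ and real static
sensors.
\end{corollary}

\begin{proof}
By Proposition \ref{prop:generic} and Theorem \ref{th:lower}, only the case
$d=2$, $n\ge3$ remains. If $\delta=1$, then Proposition \ref{prop:step} gives
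$D_1=D_2=1$. So $h=a/b$ with $a,b$ affine, and $Z_1$ is the hyperplane $a=y_0b$.
On it,
\[
  y_1=A/b,\qquad A=L_fa-y_0L_fb .
\]
The generic level set $Z_2$ of this function has degree one. Hence either $A$
has degree at most one on $Z_1$, or $b$ is nonconstant on $Z_1$ and divides $A$
there.

In the first case, specializing $y_0$ gives a hyperplane through the origin
which is invariant under $f_\infty$. Such hyperplanes depend on $n-1$
parameters, and each imposes $\binom n2$ independent linear conditions on $f$.

In the second case $L_fa$ and $L_fb$ both vanish on $a=b=0$, which is therefore
an invariant affine subspace of codimension two. Such subspaces depend on
$2(n-1)$ parameters, and each imposes $2\binom n2$ independent conditions. Since
$\binom n2>n-1$ for $n\ge3$, neither case occurs for general $f$.
\end{proof}

\section{THE ASYMPTOTICALLY SHARP BOUND}\label{sec:sharp}

Theorem \ref{th:lower} shows that a sensor of large state degree cannot improve
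on a coordinate output. A sensor of bounded state degree will be degenerated to
a union of parallel hyperplanes. The drift does not stay general under this
degeneration. The first step is therefore an estimate for one hyperplane which
fails only in high codimension. Step (3) of its proof follows the method of
Tougeron for conditions of infinite codimension \cite{Tougeron}.

\begin{proposition}\label{prop:hyperplane}
For every integer $C\ge1$ there are $\kappa$ and $d_0$, depending only on $n$
and $C$, with the following property. For $d\ge d_0$ and all $f$ outside an
algebraic subset of $V_d$ of codimension greater than $C$, the equations
\[
  x_1=L_fx_1=\dots=L_f^{n-1}x_1=0
\]
have finitely many solutions in $\C^n$, and their number with multiplicities is
at least $B-\kappa$.
\end{proposition}

\begin{proof}
Let $\Sigma_f\subseteq\PP^n$ be the scheme defined by $W^jX_1$, $0\le j<n$. The
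product of the degrees of these forms is $B$. The points of $\Sigma_f$ at
infinity lie in $\Lambda=\{X_0=X_1=0\}$, which has dimension $n-2$. Linear
changes of $x_2,\dots,x_n$ act transitively on $\Lambda$, so local questions can
be studied in the chart $X_n\ne0$. There $\Sigma_f$ has the ideal
\[
  I_\phi=(z_1,wz_1,\dots,w^{n-1}z_1),
\]
and $\phi=(\phi_1,\dots,\phi_n)$ ranges over all tuples of polynomials of degree
at most $d$. By \eqref{eq:w}, the rule $\phi\mapsto I_\phi$ does not depend on
$d$.

(1) \emph{One point.}
Let $q$ be a point of the chart with $z_1(q)=0$. The condition $q\in\Sigma_f$
depends only on the $(n-2)$-jet of $\phi$ at $q$, and it has codimension at
least $n-1$. To see this, note first that the jets with $w(q)=0$ have
codimension at least $n-1$. If $w(q)\ne0$, choose an affine function $\ell$ with
$\ell(q)=0$ and $(w\ell)(q)=1$. Adding $\varepsilon\ell^{j-1}$ to $\phi_1$
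leaves $(w^iz_1)(q)$ unchanged for $i<j$ and adds $\varepsilon(j-1)!$ to
$(w^jz_1)(q)$. So the map from jets to $((w^jz_1)(q))_{1\le j<n}$ is a
submersion wherever $w(q)\ne0$.

(2) \emph{The number of points at infinity.}
If $d\ge(C+1)(n-1)$, the $(n-2)$-jets of a form of degree $d$ at $C+1$ distinct
points can be prescribed independently. By (1), the $f$ for which $\Sigma_f$ has
at least $C+1$ points in $\Lambda$ form a set of codimension at least
\[
  (C+1)(n-1)-(C+1)(n-2)=C+1 .
\]

(3) \emph{Their multiplicities.}
Let $(\mathcal O,\mathfrak m)$ be the local ring at $z=0$. Let $T_s$ be the set
of germs $\phi$ with $\dim\mathcal O/I_\phi\ge s$, the value infinity included.
By the lemma of Nakayama this is equivalent to
$\dim\mathcal O/(I_\phi+\mathfrak m^s)\ge s$. So $T_s$ is defined by a closed
algebraic condition on the $(s+n)$-jet, and $T_{s+1}\subseteq T_s$.

Every finite jet at $0$ has a polynomial extension with
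$\dim\mathcal O/I_\phi<\infty$. Indeed, let $\mathcal A$ be the affine space of
its extensions up to a sufficiently large degree. For each $q\ne0$, this space
maps onto the $(n-2)$-jets at $q$. The hyperplane $z_1=0$ has dimension $n-1$.
By (1), the pairs $(\phi,q)$ with $\phi\in\mathcal A$ and with $q\ne0$ a zero of
$I_\phi$ form a set of dimension at most $\dim\mathcal A$. For general
$\phi\in\mathcal A$ the ideal $I_\phi$ thus has finitely many zeros.

Choose a jet in each irreducible component of $T_s$ and extend it in this way.
For large $s'$, the set $T_{s'}$ contains none of these extensions, so its
codimension exceeds that of $T_s$. Hence the codimensions tend to infinity. Fix
$s$ such that $T_s$ has codimension greater than $C+n$. For $d\ge s+n$, the space
$V_d$ maps onto the $(s+n)$-jets. Letting the point vary in $\Lambda$, one finds
that the $f$ for which $\Sigma_f$ has length at least $s$ at some point of
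$\Lambda$ form a set of codimension greater than $C$.

(4) Outside the closures of the two constructible sets of (2) and (3), the
scheme $\Sigma_f$ has at most $C$ points at infinity, each isolated and of length
less than $s$. A component of positive dimension would meet $X_0=0$, so
$\Sigma_f$ is finite. The theorem of B\'{e}zout gives the result with
$\kappa=Cs$.
\end{proof}

\begin{definition}
Fix $m\ge1$. Consider pairs $(\Gamma,S)$ of polynomials $\Gamma(x,t)$ and $S(x)$,
both of degree at most $m$ in $x$, with $\deg_t\Gamma<n$. Call a pair
\emph{admissible} if $\Gamma(x,0)$ has degree exactly $m$, is squarefree, and is
coprime to $S$. Denote by $\#(f,\Gamma,S)$ the number of isolated solutions
$x\in\C^n$, with multiplicities, of
\[
  (L_f+\partial/\partial t)^j\,\Gamma\big|_{t=0}=0\quad(0\le j<n),
  \qquad S(x)\ne0 .
\]
\end{definition}

These are the states at which a trajectory meets the moving hypersurface
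$\Gamma=0$ to order at least $n$. The function $\#$ is constructible on the space
of all triples $(f,\Gamma,S)$. It is lower semicontinuous in the Euclidean
topology, because an isolated solution of $n$ equations in $n$ unknowns splits
under a small perturbation into isolated solutions of the same total
multiplicity. Hence each set $\{\#<M\}$ is Zariski closed.

\begin{proposition}\label{prop:moving}
For every $m\ge1$ there are $\kappa$ and $d_0$, depending only on $n$ and $m$,
such that for $d\ge d_0$ a general $f\in V_d$ satisfies
\[
  \#(f,\Gamma,S)\ge m(B-\kappa)
\]
for all admissible pairs simultaneously.
\end{proposition}

\begin{proof}
Let $C$ be the dimension of the space of pairs, which does not depend on $d$.
Take $\kappa$ and $d_0$ from Proposition \ref{prop:hyperplane}. For any pair put
\[
  A(\Gamma,S)=\{f\in V_d:\ \#(f,\Gamma,S)<m(B-\kappa)\}.
\]
It suffices to show that this set has codimension greater than $C$ for each
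admissible pair. The union over all admissible pairs is then a constructible set
of dimension less than $\dim V_d$. Fix an admissible pair for which the set is
nonempty.

(1) \emph{Removal of the time dependence.}
Put $\Gamma_0=\Gamma(x,0)$. If $f\in A(\Gamma,S)$ and $\alpha\ne0$, then
$\alpha f\in A(\Gamma(x,\alpha t),S)$. By closedness, $A(\Gamma_0,S)$ contains
all limits of sequences $\alpha_if^{(i)}$ with $\alpha_i\to0$ and
$f^{(i)}\in A(\Gamma,S)$. These limits form the cone at infinity of
$A(\Gamma,S)$, which has the same dimension as $A(\Gamma,S)$. Therefore
\[
  \dim A(\Gamma,S)\le\dim A(\Gamma_0,S).
\]

(2) \emph{Degeneration to parallel hyperplanes.}
Affine changes of coordinates act linearly on $V_d$ and preserve $\#$. By
admissibility one can choose coordinates $x=(x_1,x')$ such that $\Gamma_0(x_1,0)$
has $m$ distinct roots $\beta_1,\dots,\beta_m$, with $S(\beta_i,0)\ne0$. For
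$\varepsilon\in\C$ put
\[
  A_\varepsilon
  =A\bigl(\Gamma_0(x_1,\varepsilon x'),\,S(x_1,\varepsilon x')\bigr).
\]
These sets are cones, because the equations no longer involve $t$, and they form
a closed family. For $\varepsilon\ne0$ the set $A_\varepsilon$ is the image of
$A_1=A(\Gamma_0,S)$ under an invertible linear map. Upper semicontinuity of the
fibre dimension in the projectivized family gives $\dim A_1\le\dim A_0$.

(3) \emph{The limit.}
Near the hyperplane $x_1=\beta_i$, the polynomial $\Gamma_0(x_1,0)$ is a unit
times $x_1-\beta_i$. The Lie derivatives of order less than $n$ of these two
functions thus generate the same ideal there. So the count for $\varepsilon=0$ is
the sum of the counts for the $m$ functions $x_1-\beta_i$. If $f\in A_0$, one of
these counts is less than $B-\kappa$. Hence $A_0$ lies in the union of $m$
copies, under translations of $x_1$, of the exceptional set of Proposition
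\ref{prop:hyperplane}. Its codimension is greater than $C$.
\end{proof}

The next proposition explains why the number of states of the sensor does not
enter the bound.

\begin{proposition}\label{prop:link}
For every sensor for $f$, of state degree $m$ and sheet number $\delta$, there is
an admissible pair with $\#(f,\Gamma,S)\le\delta$.
\end{proposition}

\begin{proof}
Write the polynomial of \eqref{eq:G} as $G(x,Y_0,\dots,Y_e)$. Put
\[
  G'=\partial G/\partial Y_e,\qquad
  \mathcal D=L_f+\sum_jY_{j+1}\,\partial/\partial Y_j .
\]
In the space with coordinates $(x,Y_0,\dots,Y_{N-1})$ define the scheme
\[
  U=\{\,G=\mathcal DG=\dots=\mathcal D^{n-1}G=0,\ \ G'\ne0\,\}.
\]
For $j\ge1$, the polynomial $\mathcal D^jG$ is the sum of $G'Y_{e+j}$ and a
polynomial in $x,Y_0,\dots,Y_{e+j-1}$. So $U$ is isomorphic to a dense open
subset of the irreducible hypersurface $G=0$ in $\C^{n+e+1}$. It is a variety of
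dimension $N$ with generic point $(x,y_0,\dots,y_{N-1})$, and its function field
lies between $F_N$ and $Q$. The projection of $U$ to the coordinates $Y$ thus has
degree at most $\delta$. Its fibre over a general $c\in\C^N$ is finite, of length
at most $\delta$.

For such a $c$ put $\gamma(t)=\sum_{j<N}c_jt^j/j!$ and
\[
  \Gamma(x,t)=G\bigl(x,\gamma(t),\dots,\gamma^{(e)}(t)\bigr)\bmod t^n,\qquad
  S(x)=G'(x,c_0,\dots,c_e).
\]
By the chain rule, the equations defining $\#(f,\Gamma,S)$ are those of this
fibre. By the lemma of Gauss, $G$ is irreducible in $\C(Y_0,\dots,Y_e)[x]$ and
does not divide $G'$ there. The pair is therefore admissible for general $c$.
\end{proof}

\begin{theorem}\label{th:sharp}
For every $n\ge2$ there are constants $\kappa_n$ and $d_n$ such that, for every
$d\ge2$ and very general $f\in V_d$, the following statements hold.
\begin{itemize}
\item[(a)] The output $x_1$ is a rationally observable static sensor with
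$\delta=B(n,d)$.
\item[(b)] Every sensor, of any state degree and any dimension, has
$\delta\ge B(n,d)-\kappa_n$.
\item[(c)] If $d\ge d_n$, every sensor with $\delta\le B(n,d)$ has state degree
one. If it is static, its output is a quotient of two affine functions.
\end{itemize}
\end{theorem}

\begin{proof}
(a) This part is due to Mukhina and Pogudin. By \cite[Theorems 1 and 3]{MP1}, for
general $f\in V_d$ the Newton polytope of the minimal differential polynomial of
$x_1$ is the simplex
\[
  \sum_{k=0}^n\bigl(1+k(d-1)\bigr)s_k\le\prod_{k=1}^n\bigl(1+k(d-1)\bigr),
  \qquad s_k\ge0,
\]
where $s_k$ is the exponent of $y_k$. So this polynomial has order $n$ and degree
$B$ in $y_n$. Hence $x_1$ is a sensor and $[F_n(y_n):F_n]=B$. The theorem of
B\'{e}zout gives $[K:F_n]\le B$. Thus $K=F_n(y_n)$ and $\delta=B$.

(b), (c) By Proposition \ref{prop:generic}, $f$ is nonresonant. Since
$1+k(d-1)\le(k+1)(d-1)$, one has $B\le n!\,(d-1)^{n-1}$. By Theorem
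\ref{th:lower}, every sensor with $m>n!$ has $\delta>B$.

Let $\kappa$ and $d_n$ be the maxima of the constants of Proposition
\ref{prop:moving} over $1\le m\le n!$. Increase $d_n$ so that $B>2\kappa$ for
$d\ge d_n$. For $d\ge d_n$ and $m\le n!$, Propositions \ref{prop:moving} and
\ref{prop:link} give
\[
  \delta\ge m(B-\kappa).
\]
This is at least $B-\kappa$, and it exceeds $B$ if $m\ge2$. So (c) holds, and (b)
holds for $d\ge d_n$. With $\kappa_n=\max(\kappa,B(n,d_n))$, statement (b) is
trivial for the remaining $d$.
\end{proof}

\section{CONCLUDING REMARKS}

For a very general drift in fixed dimension $n$, the least sheet number is
asymptotic to $(n-1)!\,d^{n-1}$ as $d\to\infty$. This is so whether the sensor is
required to be linear or is allowed to be rational and dynamic.

Three questions remain. The first is the exact minimum for $n\ge3$; for $n=2$ it
equals $B-1$ over $\C$ by Theorem \ref{th:lower}. The second is whether a dynamic
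sensor can achieve $\delta=1$ for a very general quadratic drift with $n\ge3$,
since Corollary \ref{cor:static} excludes only static sensors. The third is to
find lower bounds for resonant drifts, which include many sparse models.

\begin{thebibliography}{99}

\bibitem{Arnold} V.~I. Arnold, \emph{Geometrical Methods in the Theory of
Ordinary Differential Equations}, 2nd ed., Springer, 1988.

\bibitem{BDELU} F.~Bastianelli, P.~De Poi, L.~Ein, R.~Lazarsfeld, and B.~Ullery,
Measures of irrationality for hypersurfaces of large degree, \emph{Compositio
Math.} 153 (2017), 2368--2393.

\bibitem{Bott} R.~Bott, On a topological obstruction to integrability, in
\emph{Global Analysis}, Proc. Sympos. Pure Math. 16, AMS, 1970, 127--131.

\bibitem{CP} S.~C. Coutinho and J.~V. Pereira, On the density of algebraic
foliations without algebraic invariant sets, \emph{J. Reine Angew. Math.} 594
(2006), 117--135.

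\bibitem{ELH} R.~Eichhorn, S.~J. Linz, and P.~H\"{a}nggi, Transformations of
nonlinear dynamical systems to jerky motion and its application to minimal
chaotic flows, \emph{Phys. Rev. E} 58 (1998), 7151--7164.

\bibitem{FPS} S.~Falkensteiner, D.~Pavlov, and R.~Sendra, On real and observable
rational realizations of input-output equations, arXiv:2303.16799.

\bibitem{Jaoui} R.~Jaoui, On the density of strongly minimal algebraic vector
fields, arXiv:2301.06362.

\bibitem{Katz} N.~M. Katz, A simple algorithm for cyclic vectors, \emph{Amer. J.
Math.} 109 (1987), 65--70.

\bibitem{Kolchin} E.~R. Kolchin, \emph{Differential Algebra and Algebraic
Groups}, Academic Press, 1973.

\bibitem{MP1} Y.~Mukhina and G.~Pogudin, Projecting dynamical systems via a
support bound, arXiv:2501.13680.

\bibitem{MP2} Y.~Mukhina and G.~Pogudin, Support bound for differential
elimination in polynomial dynamical systems, arXiv:2506.08824.

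\bibitem{NS} J.~N\v{e}mcov\'{a} and J.~H. van Schuppen, An observable canonical
form for a rational system on a variety, arXiv:1805.01814.

\bibitem{PP} D.~Pavlov and G.~Pogudin, On realizing differential-algebraic
equations by rational dynamical systems, arXiv:2203.03555.

\bibitem{Pogudin} G.~Pogudin, The primitive element theorem for differential
fields with zero derivation on the base field, \emph{J. Pure Appl. Algebra} 219
(2015), 4035--4041.

\bibitem{Tougeron} J.-C. Tougeron, \emph{Id\'{e}aux de fonctions
diff\'{e}rentiables}, Springer, 1972.

\bibitem{Yoshida} H.~Yoshida, Necessary condition for the existence of algebraic
first integrals, I and II, \emph{Celestial Mech.} 31 (1983), 363--399.

\end{thebibliography}

\end{document}
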